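# Sharp Generalization Guarantees for Metric Learning with Convex Combinations of Local Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Local metric learning fits one model to each region of the input space. The C2LM algorithm of Zantedeschi, Emonet and Sebban combines $K$ such models through smoothly varying convex weights. Its generalization bound decays as $n^{-1/(2d+3)}$ for $n$ pairs in dimension $d$ and does not reflect the smoothness penalty. In this paper, we determine the worst-case generalization error of these combinations up to universal constants, at every level of smoothness. The error has order $\sqrt{V/n}$, where $V$ is an explicit sum of three terms: the costs of learning the weights, the local models and the regions from one sample. We prove matching minimax lower bounds for Mahalanobis-like distances and for bilinear similarities when $d\ge2$, or $d\ge6$ if the regions are learned.

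## 1. Introduction

A single distance or similarity often fits heterogeneous data poorly. Local metrics fit better, but they do not say how to compare points from different regions. C2LM [24] resolves this by attaching a convex combination of the $K$ local models to every pair of regions. Since this creates about $K^3$ weights, a penalty $S(W)$ ties together the weights of neighboring pairs of regions.

The main result of [24, Lemma 2] concerns $\theta$-Lipschitz local models and a loss bounded by $B$. With probability at least $1-\delta$, the true and empirical losses satisfy

$$|R^l-\hat R^l|\le\theta\sqrt2\,\gamma_1+\gamma_2+B\sqrt{\frac{2H\ln2+2\ln(1/\delta)}{n}},\tag{1}$$

where $H$ is a covering number at scales $\gamma_1,\gamma_2$. On a full-dimensional domain $H$ has order $\gamma_1^{-2d}\gamma_2^{-1}$, so the best scales give $n^{-1/(2d+3)}$.

Standard tools already improve the exponent to $1/2$. The harder question is what multiplies $n^{-1/2}$. How much capacity does the penalty remove? How much is added when the local models are trained jointly with the weights, an extension proposed in [24]?

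We make three contributions.

1. We replace (1) by a bound of order $\sqrt{V/n}$ that depends on the observed value of $S(W)$. It needs no Lipschitz assumption, and it allows the local models and the regions to be learned from the training pairs (Theorem 1).
2. In the setting of [24], we show that the penalized minimizer has a gap of order at most $B\sqrt{\ln K/n}+B^2K\ln K/(\lambda_2n)$, where $\lambda_2$ is the coefficient of $S$ (Corollary 1).
3. We prove that every term of $V$, including its logarithmic factors, is unavoidable for any algorithm (Theorem 2).

The table gives the order of the three terms of $V$ for full-rank models, when $d\ge\ln K$ and $n\ge Kd\ln K$.

| Bound on $S(W)$ | Weights | Local models | Regions |
|---|---|---|---|
| $0$ | $\ln K$ | $d$ | $0$ |
| $1/K$ | $\ln K$ | $d\sqrt{\ln K}$ | $Kd\ln K$ |
| $1$ | $K\ln K$ | $d\sqrt{K\ln K}$ | $Kd\ln K$ |
| $K$ | $K^2$ | $Kd$ | $Kd\ln K$ |
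| none | $K^2\ln K$ | $Kd$ | $Kd\ln K$ |

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 proves the upper bounds and specializes them to distances and similarities. Section 5 proves the lower bounds.

## 2. Related Work

Bound (1) comes from the algorithmic robustness of Xu and Mannor [22], also applied to metric learning in [3, 18]. Kawaguchi et al. [12] replace $H$, up to a logarithm, by the number of occupied cells, and Than et al. [20] localize the robustness term. These refinements still rest on a partition of the sample space, which is costly for full-dimensional data. Rates of order $n^{-1/2}$ are known for one global metric [5, 21].

The closest results come from multi-task learning, if each pair of regions is viewed as a task. Maurer, Pontil and Romera-Paredes [15] study $\ell_1$ combinations of $K$ learned unit-norm linear atoms. For $T$ tasks of equal size, their bound has worst-case order $\sqrt{(K+T\ln K)/n}$. The weight and model entries in the last row of our table are counterparts of this result. It involves neither smoothness nor learned regions.

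Graph penalties are analyzed through the inverse Laplacian by Maurer [13] and Yousefi et al. [23], and our estimate (9) is of that type. That estimate concerns fixed models, and it stops being sharp once the simplex constraint becomes active. Minimax rates for scalar denoising on grids appear in [16]. Akretche et al. [1] control mixtures of experts by imposing a privacy constraint on the gate. To our knowledge, the joint effect of the simplex, the penalty, learned models and learned regions has not been determined before.

Several of our tools are borrowed. Lemma 2 is a form of the logarithmic resistance bound for planar grids [6]. Lemma 3 is an elementary relative of Maurer's chain rule [14]. We also use codes for dyadic trees [17], Dudley's packing and chaining arguments [9], localization by strong convexity [19], and the hypercube method for lower bounds [8].

## 3. Convex Combinations of Local Models

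### 3.1. Notations

Instances lie in $U\subset\mathbb R^d$ and have Euclidean norm at most $R$. As in [24], the training set consists of $n$ independent, identically distributed valued pairs $p=(x,x',y)$.

The set $U$ is divided into $K\ge2$ regions, and $\pi(x)$ is the index of the region of $x$. The regions are the vertices of a tree, with path distance $\operatorname{dist}$. In [24] this is the minimum spanning tree of their centers. Our upper bounds hold for any tree.

The letters $C,c$ denote positive universal constants that may change between occurrences. Suprema are assumed measurable.

### 3.2. Optimization Problem

Given local models $s_1,\dots,s_K$ and probability vectors $W_{ij}=W_{ji}\in\mathbb R^K$, the combined metric is

$$t(x,x')=\sum_{z=1}^KW_{\pi(x)\pi(x')z}\,s_z(x,x').$$

Its loss $|t(x,x')-y|$ is assumed to be at most $B$ for all admissible $t$. The true and empirical mean losses are $R^l(t)$ and $\hat R^l(t)$. C2LM minimizes

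$$\hat R^l+\lambda_1D(W)+\lambda_2S(W),\tag{2}$$

where $D$ is a convex penalty determined by the tree, and

$$S(W)=\sum_{j\le i}\ \sum_{j'\le i'}e^{-\operatorname{dist}(ij,i'j')}\|W_{ij}-W_{i'j'}\|_2^2 .$$

Here $\operatorname{dist}(ij,i'j')$ is the smaller of $\operatorname{dist}(i,i')+\operatorname{dist}(j,j')$ and $\operatorname{dist}(i,j')+\operatorname{dist}(j,i')$.

We consider four settings, obtained from two independent choices.

- The local models are either *given* before sampling, or *learned*, meaning that each ranges over a fixed family $\mathcal F$. Given models are also taken to belong to $\mathcal F$.
- The regions and their tree are either *given*, or *learned*. Learned regions are the Voronoi cells of $K$ freely chosen distinct centers in $U$, with ties broken by index, and the tree is a minimum spanning tree of the centers.

In each setting, $\mathcal H_\sigma$ denotes the class of admissible $t$ with $K\,S(W)\le\sigma$.

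## 4. Complexity and Generalization Bound

We first compare $S$ with the Dirichlet energy of a square grid. We then split the weights into a coarse part, controlled through its level sets, and a fine part, which lies in an ellipsoid.

### 4.1. Theoretical guarantees

Throughout, $g_1,g_2,\dots$ are independent standard Gaussian variables.

**Definition 1 (Regular family).** Let $r\ge1$. The family $\mathcal F$ is $(\beta,r)$-regular if $|s|\le\beta$ for all $s\in\mathcal F$ and, for all finite sequences of pairs $(p_k)$ and reals $(v_k)$,

$$\mathbb E\sup_{s\in\mathcal F}\Big|\sum_kg_kv_ks(p_k)\Big|\le3\beta\sqrt r\,\|v\|_2 .$$

By the Gaussian maximal inequality, any $K$ functions bounded by $\beta$ form a $(\beta,2\ln K)$-regular family. Replacing each $s_z$ by $s_z-y$ and the target by $0$ leaves all losses unchanged. Hence arbitrary given models are covered, with $\beta=B$ and $r=2\ln K$. In Sections 4.2 and 4.3, $r$ is a bound on the stable rank, and $r=d$ is always allowed.

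**Definition 2 (Effective dimension).** For $\sigma\ge0$, set

$$\Phi=\sigma\ln\Big(1+\frac{K^2}{1+\sigma}\Big),\qquad\Psi=K^2\min\Big\{r,\ \ln K,\ \ln\Big(1+\frac\sigma{K^2}\Big)\Big\},$$

and

$$\begin{aligned}V_1&=\min\{r,\ln K\}+\Phi+\Psi,\\ V_2&=r\min\{K,\ 1+\sqrt{\sigma\ln K}\},\\ V_3&=\min\{1,\sigma\ln K\}\cdot\min\{n,Kd\ln K\}.\end{aligned}$$

Let $V'=V_1$ for given models and $V'=V_1+V_2$ for learned models. Let $V(\sigma)=V'$ for given regions and $V(\sigma)=V'+V_3$ for learned regions.

All these quantities are continuous and nondecreasing in $\sigma$, and $V_1\ge\ln2$.

For a class $\mathcal H$, write $\mathcal G(\mathcal H)=\sup_{p_1,\dots,p_n}\mathbb E\sup_{t\in\mathcal H}\sum_kg_kt(p_k)$.

**Proposition 1 ([2, 4]).** (a) Each of $\sup_{\mathcal H}(R^l-\hat R^l)$ and $\sup_{\mathcal H}(\hat R^l-R^l)$ has expectation at most $\sqrt{2\pi}\,\mathcal G(\mathcal H)/n$. With probability at least $1-\delta$,

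$$\sup_{\mathcal H}|R^l-\hat R^l|\le\frac{\sqrt{2\pi}\,\mathcal G(\mathcal H)}n+B\sqrt{\frac{\ln(2/\delta)}{2n}} .$$

(b) If $F$ is an $L$-Lipschitz function of $g$, then $\mathbb P(F>\mathbb EF+Lu)\le e^{-u^2/2}$ for $u\geq0$. For $m$ such functions, $\mathbb E\max_iF_i\le\max_i\mathbb EF_i+L\sqrt{2\ln m}$.

Let $J=\lceil\log_2K\rceil$ and let $G=\{1,\dots,2^J\}^2$ be the nearest-neighbor grid. For $0\le j\le J$, it is partitioned into dyadic squares of side $2^j$, said to have level $j$. For $w:G\to\mathbb R$, let $\nabla w$ be the vector of its differences along edges. Let $w_Q$ be its mean on $Q$, and put

$$\operatorname{osc}_Qw=\max_Qw-\min_Qw,\qquad\mathcal E_Q(w)=\sum_{e\subset Q}(\nabla_ew)^2,\qquad\mathcal E=\mathcal E_G .$$

**Lemma 1.** The regions can be renumbered so that, for every symmetric real array $W$, the functions $w_z(i,j)=W_{ijz}$, extended to $G$ by the reflection $i\mapsto2K+1-i$, satisfy $\sum_z\mathcal E(w_z)\le81\,S(W)$.

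*Proof.* By the theorem of Sekanina and Karaganis [11], the vertices of a tree can be listed so that consecutive ones are at distance at most $3$. With this numbering, each grid edge in $\{j\le i\le K\}$ appears twice in $S$, with coefficient at least $e^{-3}$. By symmetry, the total energy on $\{1,\dots,K\}^2$ is at most $e^3S(W)$. Reflection multiplies it by at most $4$, and $4e^3<81$. □

**Lemma 2.** If $Q'\subset Q$ are dyadic squares of levels $h\le j$, then $|w_{Q'}-w_Q|^2\le128\,(j-h)\,\mathcal E_Q(w)$.

*Proof.* Let $Y,Y'$ be side-by-side squares of side $m$. Join each vertex of $Y$ to its translate in $Y'$ by a straight path. Each edge lies on at most $m$ of these $m^2$ paths, so $|w_Y-w_{Y'}|\le m^{-1}\sum_{e\subset Y\cup Y'}|\nabla_ew|$.

Consider the dyadic chain $Q'=Q_h\subset\dots\subset Q_j=Q$. Any two children of $Q_k$ are linked by at most two such comparisons, so

$$|w_{Q_{k-1}}-w_{Q_k}|\le4\cdot2^{-k}\sum_{e\subset Q_k}|\nabla_ew| .$$

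Sum over $h<k\le j$. An edge that first appears at index $k$ gets total coefficient at most $8\cdot2^{-k}$, and there are at most $2\cdot4^k$ such edges. The Cauchy–Schwarz inequality concludes. □

In Lemmas 3 to 5, $\mathcal F$ is regular and we scale so that $\beta=1$. Fix pairs $p_1,\dots,p_n$ and define a random seminorm on $\mathbb R^n$ by

$$\|v\|_g=\sup_{s\in\mathcal F}\Big|\sum_kg_kv_ks(p_k)\Big| .$$

It is $\|v\|_2$-Lipschitz in $g$. Take finitely many unit vectors $v_i$ and positive weights $\omega_i$ with $\sum_i\omega_i\le1$, and set

$$\Xi=\ln\Big(1+\sum_i\omega_i\exp\big((\|v_i\|_g-3\sqrt r)_+^2/4\big)\Big).$$

Each exponential has mean at most $2$ by Proposition 1(b). Therefore $\mathbb E\,\Xi\le\ln3$ and, for all $i$,

$$\|v_i\|_g^2\le18r+8\ln(1/\omega_i)+8\,\Xi .\tag{3}$$

**Lemma 3.** For every matrix $A$ with $n$ rows, there are nonnegative random variables $\Gamma,\Gamma'$ with $\mathbb E\Gamma\le C\sqrt r$ and $\mathbb E\Gamma'\le C\|A\|_F$ such that

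$$\|A\xi\|_g\le\Gamma\|A\xi\|_2+\Gamma'\|\xi\|_2\quad\text{for all }\xi .$$

*Proof.* Let $\alpha_1\ge\alpha_2\ge\dots$ be the singular values, padded with zeros, and let $m=\lceil r\rceil$. Group the indices into $I_0=[1,2m]$ and $I_j=(2^jm,2^{j+1}m]$ for $j\ge1$. Let $\Gamma_j$ be the supremum of $\|\cdot\|_g$ on the unit ball of the span of the left singular vectors indexed by $I_j$.

The unit sphere of this span has a $1/2$-net of size at most $5^{2^{j+1}m}$, and $\Gamma_j$ is at most twice the maximum over the net. By (3), $\mathbb E\Gamma_j^2\le C2^jm$.

Let $\xi_j$ be the projection of $\xi$ on the corresponding right singular vectors. Then

$$\|A\xi\|_g\le\Gamma_0\|A\xi\|_2+\sum_{j\ge1}\Gamma_j\,\alpha_{2^jm}\|\xi_j\|_2 .$$

Take $\Gamma=\Gamma_0$ and $\Gamma'=(\sum_{j\ge1}\Gamma_j^2\alpha_{2^jm}^2)^{1/2}$. Since $2^{j-1}m\,\alpha_{2^jm}^2\le\sum_{2^{j-1}m<i\le2^jm}\alpha_i^2$, we get $\mathbb E\Gamma'^2\le C\|A\|_F^2$. □

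Let $\mathcal W_\sigma$ be the set of families $w=(w_z)_{z\le K}$ of nonnegative functions on $G$ with $\sum_zw_z=1$ and $\sum_z\mathcal E(w_z)\le81\sigma/K$. By Cauchy–Schwarz and Lemma 2, each such family satisfies

$$\sum_z\sqrt{\mathcal E(w_z)}\le9\sqrt\sigma,\qquad\sum_z\operatorname{osc}_Gw_z\le C\sqrt{\sigma\ln K}.\tag{4}$$

Consequently,

$$\mu(w):=\sum_z\max_Gw_z\le\min\{K,\ 1+C\sqrt{\sigma\ln K}\}\le CV_2/r .\tag{5}$$

The quantity $\mu(w)$ acts as the effective number of local models. For $a=(a_1,\dots,a_n)\in G^n$, put

$$Z(a,w,s)=\sum_kg_k\sum_zw_z(a_k)s_z(p_k).$$

**Lemma 4.** For every $a\in G^n$, we have $\mathbb E\sup_{w,s}Z(a,w,s)\le C\sqrt{nV'}$. The supremum is over $w\in\mathcal W_\sigma$ and the admissible local models.

*Proof.* Identify a function $f$ on $G$ with the vector $(f(a_k))_k$ when taking norms. Then $Z\le\sum_z\|w_z\|_g$. We first treat learned models.

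Fix a level $h$, and let $m=4^{J-h}$ be the number of squares of that level. Let $\bar w_z$ be obtained by averaging $w_z$ on each of them. Then $\sum_z\bar w_z=1$ and $\mu(\bar w)\le\mu(w)$.

*Step 1: the fine part.* By Lemma 2, $f(a_k)-\bar f(a_k)$ is a linear functional of $\nabla f$ with norm at most $\sqrt{128h}$. So there is a matrix $A$, independent of $w$ and $z$, with

$$w_z-\bar w_z=A\nabla w_z,\qquad\|A\|_F^2\le128hn .$$

Moreover,

$$\sum_z\|w_z\|_2\le\sum_z\Big(\max_Gw_z\cdot\sum_kw_z(a_k)\Big)^{1/2}\le\sqrt{n\mu(w)},$$

and the same bound holds for $\bar w$. Lemma 3, (4) and (5) give

$$\mathbb E\sup_w\sum_z\|w_z-\bar w_z\|_g\le C\sqrt{n(V_2+\sigma h)} .\tag{6}$$

*Step 2: the coarse part.* Let $Y$ be a union of level-$h$ squares. Call a dyadic square *cut* if it meets both $Y$ and its complement, and let $\kappa(Y)$ count the cut squares.

To encode $Y$, start from $G$, label each visited square as inside, outside or cut, and visit the four children of each cut square. This is a ternary prefix code of length $1+4\kappa(Y)$. By Kraft's inequality, we may apply (3) to the normalized nonzero vectors $\mathbf 1_Y$ with weights $3^{-1-4\kappa(Y)}$. Thus, simultaneously for all $Y$,

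$$\|\mathbf 1_Y\|_g\le C\|\mathbf 1_Y\|_2\sqrt{r+\Xi+\kappa(Y)} .$$

Write $\bar w_z=\int_0^{\max\bar w_z}\mathbf 1_{Y_{z,u}}\,du$ with $Y_{z,u}=\{\bar w_z>u\}$. We have

$$\sum_z\int\|\mathbf 1_{Y_{z,u}}\|_2^2\,du=n,\qquad\sum_z\int\kappa(Y_{z,u})\,du=\sum_z\sum_{Q\text{ dyadic}}\operatorname{osc}_Q\bar w_z=:\Omega .$$

The triangle inequality and Cauchy–Schwarz in $(z,u)$ now yield

$$\sum_z\|\bar w_z\|_g\le C\sqrt{n\big((r+\Xi)\mu(w)+\Omega\big)} .\tag{7}$$

Only the levels $h+i$ with $1\le i\le J-h$ contribute to $\Omega$. Such a level has $m4^{-i}$ squares, and we bound its contribution in two ways.

- Each square $Q$ contains $4^i$ squares of level $h$, so $\sum_z\max_Q\bar w_z\le4^i$. The level contributes at most $m$.
- By Lemma 2, $\operatorname{osc}_Q\bar w_z\le C\sqrt{i\,\mathcal E_Q(w_z)}$. By Cauchy–Schwarz over $Q$ and (4), the level contributes at most $C\sqrt i\,2^{-i}\sqrt{m\sigma}$.

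Summing the smaller of the two over $i$, with $\sqrt i\,2^{-i}\le(3/4)^i$, gives

$$\Omega\le Cm\min\{\ln K,\ \ln(2+\sigma/m)\}.\tag{8}$$

*Step 3: choice of the level.* If $\sigma\le K^2$, choose $h$ so that $m\le1+\sigma<4m$. Then $4^h\le16K^2/(1+\sigma)$ and $K^2/(1+\sigma)\ge1/2$, so $\sigma(1+h)\le C\Phi$. Also $\Omega\le C(1+\sigma)\le CV_1$. The claim follows from (5), (6), (7) and Jensen's inequality.

If $\sigma>K^2$, choose $h=0$. The fine part vanishes, and (8) gives $\Omega\le C\Psi$ unless $\Psi=K^2r$. In that remaining case, expanding each $w_z$ over the vertices gives $\sum_z\|w_z\|_g\le\sum_{b\in G}\|\mathbf 1_{\{b\}}\|_g$. The mean of this sum is at most $3\sqrt{rn|G|}\le6\sqrt{n\Psi}$.

*Step 4: given models.* The family $\{s_1,\dots,s_K\}$ is $(1,r')$-regular with $r'=\min\{r,2\ln K\}$. If $\sigma>K$, apply Steps 1 to 3 to this family. Since $\Phi\ge K\ln K$, its term $V_2$ is at most $2\Phi$.

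Otherwise take $h=J$, so that each $\bar w_z$ is constant. With $\zeta_z=(g_ks_z(p_k))_k$,

$$Z\le\Big(\sum_z|\bar w_z|\Big)\max_z\Big|\sum_kg_ks_z(p_k)\Big|+\Big(\sum_z\|A^T\zeta_z\|_2^2\Big)^{1/2}\Big(\sum_z\mathcal E(w_z)\Big)^{1/2}.$$

As $\mathbb E\|A^T\zeta_z\|_2^2\le\|A\|_F^2\le128Jn$, we obtain

$$\mathbb E\sup_wZ\le C\sqrt{n(r'+\sigma\ln K)} .\tag{9}$$

For $\sigma\le K$ we have $\sigma\ln K\le\Phi$, which finishes the proof. □

The derivation of (9) works for every $\sigma$. It also works for signed families with $\sum_z|w_z|\le2$ and the same energy bound.

**Lemma 5.** In all four settings, $\mathcal G(\mathcal H_\sigma)\le C\sqrt{nV(\sigma)}$.

*Proof.* For given regions, combine Lemmas 1 and 4. For learned regions, let $\mathcal A\subset G^n$ contain the sequences $(\pi(x_k),\pi(x_k'))_k$ produced by all choices of centers and all renumberings. By Lemma 1, it suffices to bound $\mathbb E\sup_{a\in\mathcal A,w,s}Z$.

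By (4), changing $a_k$ changes the coefficient of $g_k$ in $Z$ by at most $\rho=C\min\{1,\sqrt{\sigma\ln K}\}$. If $n\le Kd\ln K$, comparison with one fixed $a$ costs at most $\rho\,\mathbb E\sum_k|g_k|\le C\sqrt{nV_3}$, and we are done. Assume now that $n>Kd\ln K$.

*Packing.* Put $\nu=K(d+1)$, and denote the centers by $o_i$. Up to renumbering, the regions of $m\ge\nu$ pairs are determined by the signs of at most $mK^2$ linear forms in $(o_i,\|o_i\|_2^2)_{i\le K}\in\mathbb R^\nu$. Any $F\ge\nu$ linear forms have at most $(8eF/\nu)^\nu$ sign vectors in $\{-,0,+\}^F$ [10]. So $\mathcal A$ has at most $(8emK^3/\nu)^\nu$ restrictions to any $m$ positions.

Suppose that $e^{u\nu}$ elements of $\mathcal A$, with $u\ge1$, pairwise differ in more than $\varepsilon n$ positions, where $\varepsilon\le1$. By a union bound, $m=\lceil2u\nu/\varepsilon\rceil$ random positions distinguish all of them with positive probability. Hence $u\le\ln(24eK^3u/\varepsilon)$, which gives $u\le2\ln(24eK^3/\varepsilon)$. A maximal packing $\mathcal A_j$ at scale $\varepsilon=4^{-j}$ therefore satisfies

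$$\ln|\mathcal A_j|\le C(j+1)Kd\ln K .$$

*Chaining.* The set $\mathcal A_0$ is a singleton, and $\mathcal A_j=\mathcal A$ for large $j$. Each element of $\mathcal A$ is joined to $\mathcal A_0$ by links $(a,a')\in\mathcal A_j\times\mathcal A_{j-1}$ that differ on a set $I$ of at most $5\cdot4^{-j}n$ positions.

For a fixed link, the variable $\sup_{w,s}[Z(a,w,s)-Z(a',w,s)]$ involves only the positions in $I$. Its mean is at most $C\sqrt{|I|V'}$, by two applications of Lemma 4 to those positions. It is also $\rho\sqrt{|I|}$-Lipschitz in $g$. By Proposition 1(b), its maximum over the links at scale $j$ has mean at most

$$C2^{-j}\sqrt n\Big(\sqrt{V'}+\rho\sqrt{(j+1)Kd\ln K}\Big).$$

Sum over $j$ and add the bound of Lemma 4 for $\mathcal A_0$. □

We now obtain the main bound.

**Theorem 1.** Let $\mathcal F$ be $(\beta,r)$-regular and $\delta\in(0,1)$. In each of the four settings, with probability at least $1-\delta$, every admissible $t$ with weights $W$ satisfies

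$$\boxed{\ |R^l(t)-\hat R^l(t)|\le C\beta\sqrt{\frac Vn}+B\sqrt{\frac{\ln(8V/\delta)}{2n}},\qquad V=V\big(K\,S(W)\big).\ }$$

Moreover, for each $\sigma$, an empirical risk minimizer $\hat t$ over $\mathcal H_\sigma$ satisfies

$$\mathbb ER^l(\hat t)-\inf_{\mathcal H_\sigma}R^l\le C\beta\min\{1,\sqrt{V(\sigma)/n}\}.$$

*Proof.* We always have $KS(W)\le2K^5$. For each $j\ge0$, let $\sigma_j$ be the largest $\sigma\in[0,2K^5]$ with $V(\sigma)\le2^j$, when one exists. Apply Proposition 1(a) and Lemma 5 to $\mathcal H_{\sigma_j}$ with failure probability $2^{-j-1}\delta$.

Given $t$, use the least $j$ with $V\le2^j$. Since $V\ge\ln2$, we have $2^j\le2V$, and the first claim follows. The second follows from the expectation bound in Proposition 1(a) and from $|t|\le\beta$. □

The bound is uniform, so it applies however $\lambda_1$ and $\lambda_2$ are tuned. When they are fixed in advance, convexity gives more.

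**Corollary 1.** Let the regions and local models be given and arbitrary, and fix $\lambda_1\ge0$ and $\lambda_2>0$. With probability at least $1-\delta$, every minimizer $\hat W$ of (2) satisfies

$$|R^l(\hat W)-\hat R^l(\hat W)|\le CB\sqrt{\frac{\ln(K/\delta)}n}+C\,\frac{B^2K\ln K}{\lambda_2n}.$$

*Proof.* Let $W^*$ minimize (2) with $R^l$ in place of $\hat R^l$. Translating a class does not change $\mathcal G$. So Lemma 1 and the signed form of (9), with $\beta=B$, apply to the classes $\{W:1+KS(W-W^*)\le2^j\}$. The preceding union bound shows that, with probability at least $1-\delta$, all $W$ satisfy

$$|R^l(W)-\hat R^l(W)|\le\epsilon(W):=CB\sqrt{\frac{\ln(K/\delta)+K\ln K\cdot S(W-W^*)}n}.$$

Both objectives are sums of a convex function and the quadratic form $\lambda_2S$. Each therefore exceeds its minimum by at least $\lambda_2S$ evaluated at the displacement from its minimizer. Adding these two inequalities gives

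$$2\lambda_2S(\hat W-W^*)\le(R^l-\hat R^l)(\hat W)-(R^l-\hat R^l)(W^*)\le2\epsilon(\hat W).$$

Thus $\epsilon(\hat W)^2\le CB^2\big(\ln(K/\delta)+\epsilon(\hat W)K\ln K/\lambda_2\big)/n$. Solving this quadratic inequality concludes. □

### 4.2. Derivation for Mahalanobis-like Distances

**Lemma 6.** The family of distances $\|L(x-x')\|_2$ with $\|L\|_2\le\Lambda$ and $\|L\|_F^2\le r\Lambda^2$ is $(2R\Lambda,r)$-regular.

*Proof.* Boundedness is immediate. Let $u_k=x_k-x_k'$. For a standard Gaussian vector $\xi$, we have $\|Lu_k\|_2=\sqrt{\pi/2}\,\mathbb E_\xi|\langle L^T\xi,u_k\rangle|$ and $\mathbb E\|L^T\xi\|_2\le\Lambda\sqrt r$. Hence

$$\sup_L\Big|\sum_kg_kv_k\|Lu_k\|_2\Big|\le\Lambda\sqrt{\frac{\pi r}2}\,\sup_{\|b\|_2\le1}\Big|\sum_kg_kv_k|\langle b,u_k\rangle|\Big| .$$

The last supremum is at most the sum of its two one-sided versions, since both are nonnegative. By the Sudakov–Fernique comparison [4], each has mean at most $\mathbb E\|\sum_kg_kv_ku_k\|_2\le2R\|v\|_2$. Finally, $\sqrt{2\pi}<3$. □

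### 4.3. Derivation for Bilinear Similarities

**Lemma 7.** The family of similarities $x^TMx'$ with $\|M\|_2\le\Lambda$ and $\|M\|_F^2\le r\Lambda^2$ is $(R^2\Lambda,r)$-regular.

*Proof.* Boundedness is immediate. The supremum in Definition 1 is at most $\Lambda\sqrt r\,\|\sum_kg_kv_kx_kx_k'^T\|_F$, and this norm has mean at most $R^2\|v\|_2$. □

For $r=d$, the Frobenius constraints hold automatically. Theorem 1 thus replaces Lemmas 4 and 6 of [24] under the same operator-norm conditions.

## 5. Lower Bounds

In this section, $U$ is the unit ball of $\mathbb R^d$ with $d\ge2$. The family $\mathcal F$ is that of Lemma 6 or of Lemma 7, with $\Lambda=1$ and an integer $r\in[1,d]$.

### 5.1. Shattering with smooth weights

**Definition 3.** A class $\mathcal H$ shatters disjoint infinite sets $X_1,\dots,X_T\subset U^2$ at level $\eta$ if, for every $b\in\{0,1\}^T$, some $t_b\in\mathcal H$ equals $\eta b_k$ on all of $X_k$ for every $k$.

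Using infinite sets lets us keep the target a function of the pair, as it is in [24].

**Lemma 8.** Suppose that $\mathcal H$ shatters $T$ sets at level $\eta$. For every learning algorithm $\hat t$, there is a distribution with deterministic targets in $\{0,\eta\}$ such that

$$\mathbb ER^l(\hat t)-\inf_{\mathcal H}R^l\ge c\,\eta\min\{1,\sqrt{T/n}\}.$$

*Proof.* Let $\varepsilon=\frac14\min\{1,\sqrt{T/n}\}$ and draw $b$ uniformly. Select $m$ pairs from each $X_k$, and take the uniform distribution on these $mT$ pairs. Fix their targets independently: in $X_k$, use $\eta b_k$ with probability $(1+\varepsilon)/2$ and $\eta(1-b_k)$ otherwise. Clipping predictions to $[0,\eta]$ can only reduce the loss.

As $m\to\infty$, the probability of a repetition among the training pairs and one test pair tends to zero. Up to $o(1)$, we may therefore compute the average of $R^l(\hat t)-R^l(t_b)$ as if targets were drawn afresh at each observation.

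In that model, predicting $u$ on $X_k$ has excess loss $\varepsilon|u-\eta b_k|$. Flipping $b_k$ changes the law of the sample by a Kullback–Leibler divergence of $\frac nT\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac3{16}$. By Pinsker's inequality the total variation is below $1/2$, so $\mathbb E|u-\eta b_k|\ge\eta/4$. The average excess loss is at least $\varepsilon\eta/4-o(1)$, and some choice of targets does at least as badly as the average. □

The hard weights are built from logarithmic bumps. For an integer $\ell\ge1$ and $a\in\mathbb Z^2$, let

$$\phi_\ell(a)=\Big(1-\frac{\ln(1+\|a\|_\infty)}{\ln(1+\ell)}\Big)_+ .$$

There are $4(2k+1)$ edges between the shells $\|a\|_\infty=k$ and $\|a\|_\infty=k+1$. On each, $\phi_\ell$ changes by at most $1/((k+1)\ln(1+\ell))$, and it does not change if $k\ge\ell$. Hence

$$\mathcal E_{\mathbb Z^2}(\phi_\ell)\le C/\ln(1+\ell).\tag{10}$$

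For any finitely supported $f:\mathbb Z^2\to\mathbb R^K$, decomposing translations into unit steps gives

$$\sum_{a,a'}e^{-\|a-a'\|_1}\|f(a)-f(a')\|_2^2\le\sum_{v\in\mathbb Z^2}e^{-\|v\|_1}\|v\|_1^2\sum_z\mathcal E_{\mathbb Z^2}(f_z)\le C\sum_z\mathcal E_{\mathbb Z^2}(f_z).\tag{11}$$

When the tree is the path $1,\dots,K$, the distance between $a=(i,j)$ and $a'=(i',j')$ with $j\le i$ and $j'\le i'$ is $\|a-a'\|_1$. So (11) controls $S$.

For $1\le q<K$, split the model indices into groups $0,\dots,q$, each of size at least $K/(4q)$. Let $u_i$ be the uniform probability vector on group $i$. Then $\|u_i-u_0\|_2^2\le8q/K$.

**Lemma 9.** There is a universal $\tau\in(0,1]$ with the following property. Let the tree be the path, and let the integers $1\le N\le K^2/36$ and $1\le q<K$ satisfy

$$Nq\le\sigma\ln(K^2/N).\tag{12}$$

Then there are distinct pairs of regions $a_1,\dots,a_N$ such that, for every $\gamma\in\{1,\dots,q\}^N$, some admissible $W$ has $KS(W)\le\sigma$ and $W_{a_k}=(1-\tau)u_0+\tau u_{\gamma_k}$ for all $k$.

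*Proof.* Let $\ell=\lfloor K/(6\sqrt N)\rfloor\ge1$. The set $\{(i,j):j\le K/2<i\}$ contains $N$ points $a_k$ at mutual $\ell_\infty$ distance at least $2\ell$. For $a=(i,j)$ with $j\le i$, put

$$W_a=u_0+\tau\sum_k\phi_\ell(a-a_k)(u_{\gamma_k}-u_0),$$

and extend by symmetry. No grid edge meets the supports of two bumps. So each $W_a$ is a probability vector, and (10) and (11) give $KS(W)\le C\tau^2Nq/\ln(1+\ell)$. Since $K^2/N\le36(1+\ell)^2\le(1+\ell)^8$, this is at most $C\tau^2\sigma$. Choose $\tau$ small enough. □

### 5.2. Minimax rate

**Proposition 2 ([7, Theorem 1]).** For $d'\ge4$ and $h\ge1$, unions of $h$ half-spaces shatter some set of at least $c\,d'h\ln(2h)$ points of $\mathbb R^{d'}$.

**Theorem 2.** Let $K\ge2$, $n\ge1$ and $\sigma\ge0$. Consider any of the four settings, with $d\ge6$ if the regions are learned. The given ingredients, if any, can be chosen so that for every algorithm $\hat t$, some distribution with deterministic targets in $[0,1]$ satisfies

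$$\mathbb ER^l(\hat t)-\inf_{\mathcal H_\sigma}R^l\ge c\min\{1,\sqrt{V(\sigma)/n}\}.$$

Given regions can be taken to be Voronoi cells, with the minimum spanning tree of their centers.

*Proof.* Since $V$ has at most five summands, it suffices to treat the largest. For each, we exhibit a shattered family and apply Lemma 8.

In cases (i) to (iv), use the centers $\frac i{2K}e_1$, whose minimum spanning tree is the path. Let $m=\min\{r,d-1\}\ge r/2$. For $b\in\{0,1\}^m$, let $s^b\in\mathcal F$ have matrix $\operatorname{diag}(0,b,0,\dots,0)$. For $k\le m$, define

$$X_{(i,j),k}=\Big\{\Big(\big(\tfrac i{2K}+\alpha\big)e_1+\tfrac12e_{k+1},\ \tfrac j{2K}e_1+\tfrac13e_{k+1}\Big):|\alpha|<\tfrac1{4K}\Big\}.$$

These pairs lie in regions $(i,j)$. On them $s^b=b_k/6$, for both distances and similarities. Whenever Lemma 9 is used, all models in a group are equal and group $0$ carries the zero model. The shattering level is then $\tau/6$.

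*(i) The term $\min\{r,\ln K\}$.* Let $\kappa=\min\{m,\lfloor\log_2K\rfloor\}$. Include among the models all $s^b$ with $b$ supported on the first $\kappa$ coordinates. Constant weights that select one model have $S(W)=0$ and shatter $\kappa$ sets at level $1/6$. With learned models, constant weights shatter $m$ sets.

This also covers $V_1$ and $V_2$ when $K<6$, so assume $K\ge6$ in (ii) to (iv).

*(ii) The term $\Phi$.* If $\Phi<36$, use (i). Otherwise take $q=2$ and $N=\lfloor\Phi/36\rfloor$. With $u=K^2/(1+\sigma)$,

$$\frac{K^2}N\ge\frac{36u}{\ln(1+u)}\ge36\sqrt{1+u},$$

so $N\le K^2/36$ and (12) holds. Give groups $1$ and $2$ models with $b_1=0$ and $b_1=1$. This shatters the $N$ sets $X_{a_k,1}$.

*(iii) The term $\Psi$.* If $\sigma\le K^2$, then $\Psi\le\sigma\le C\Phi$. Otherwise take $N=\lfloor K^2/36\rfloor$ and $q=2^\kappa$, where

$$\kappa=\big\lfloor\min\{m,\ \log_2(K-1),\ \log_2(1+\sigma/K^2)\}\big\rfloor\ge1 .$$

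Then $q\le2\sigma/K^2$, so (12) holds. Let the $q$ groups carry all patterns on the first $\kappa$ coordinates. This shatters $N\kappa\ge c\Psi$ sets. As in (i) and (ii), the models are fixed.

*(iv) The term $V_2$.* Take $N=q=\lfloor\frac16\min\{K,\sqrt{\sigma\ln K}\}\rfloor$. If $N=0$, then $V_2\le7r$ and (i) applies. Otherwise $N\le K/6\le K^2/36$, and (12) holds because $K^2/N\ge K$. Take $\gamma_k=k$ and choose the model of each group freely among the $s^b$. This shatters $Nm\ge cV_2$ sets.

*(v) The term $V_3$.* Let $h=\lfloor K/2\rfloor$ and $h'=K-h$. By Proposition 2 and scaling, unions of $h$ half-spaces shatter points $v_1,\dots,v_T\in\mathbb R^{d-2}$ of norm at most $1/4$, with $T\ge cKd\ln K$. Put $x_k=(v_k,0,\frac12)$.

In the plane of the last two coordinates, take a half circle with center $(0,\frac12)$ running from $(0,\frac13)$ to $(0,\frac23)$. Divide it into $h'$ equal arcs, and place the centers $o_1,\dots,o_{h'}$ at their starting points. Move $o_2,\dots,o_{h'}$ slightly outward, so that every $x_k$ is strictly closer to $o_1$ than to them.

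Given $b\in\{0,1\}^T$, choose distinct affine functions $f_j(v)=\langle\xi_j,v\rangle+\theta_j$, for $j\le h$, such that $\max_jf_j(v_k)$ is negative if $b_k=1$ and positive if $b_k=0$. Multiply them by a small positive constant, and set

$$o_{h'+j}=\Big(\xi_j,\ 0,\ \tfrac12+\sqrt{\tfrac1{36}-\|\xi_j\|_2^2-2\theta_j}\Big).$$

Then $\|x_k-o_1\|_2^2-\|x_k-o_{h'+j}\|_2^2=2f_j(v_k)$. Hence $\pi(x_k)=1$ if $b_k=1$, and $\pi(x_k)>h'$ otherwise.

The last $h$ centers form an arbitrarily small cluster at the end of the half circle. Kruskal's algorithm first connects this cluster and then adds the consecutive chords. The minimum spanning tree is therefore the path $1,\dots,h'$, with a tree on the cluster attached at $h'$.

Use two groups of models, the zero model and the model with matrix $e_de_d^T$. With $\ell=\lceil h'/2\rceil$ and $\tau'\in[0,1]$, put

$$W_{ij}=u_0+\tau'\phi_\ell(i-1,j-1)(u_1-u_0).$$

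By (10) and (11), the terms of $KS(W)$ with all indices at most $h'$ sum to at most $C\tau'^2/\ln K$. In any other nonzero term, one pair has an index above $h'$ and the other has both indices at most $\ell$. Their distance is at least $K/4$, so these terms sum to at most $8\tau'^2K^4e^{-K/4}\le C\tau'^2/\ln K$. Thus $\tau'=c\min\{1,\sqrt{\sigma\ln K}\}$ ensures $KS(W)\le\sigma$.

Let $X_k=\{(x_k,o_1+\alpha e_1):|\alpha|<\alpha_0\}$, with $\alpha_0$ so small that the second point lies in region $1$ for every $b$. On $X_k$, the combined metric equals $\tau'b_k/6$. Lemma 8 gives a lower bound of $c\tau'\min\{1,\sqrt{T/n}\}\ge c\sqrt{V_3/n}$. □

An empirical risk minimizer satisfies $\mathbb E\hat R^l(\hat t)\le\inf_{\mathcal H_\sigma}R^l$, so Theorem 2 also bounds its expected generalization gap from below. In particular, take C2LM with given regions and models, $r=d$ and $\lambda_1=\lambda_2=0$. Its worst-case expected gap has order exactly $\min\{1,K\sqrt{\min\{d,\ln K\}/n}\}$.

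## 6. Conclusion

We have shown that smooth convex combinations of local metrics have minimax excess loss of order $\min\{1,\sqrt{V(\sigma)/n}\}$, and that a generalization bound of the same order holds at the observed smoothness. The penalty reduces the cost of the local models as well as that of the weights, because it limits how many models are effectively in use.

The constants are universal but not optimized, and sharpness is meant in the worst case over distributions and given ingredients. The term $V_3$ is proved optimal only for $d\ge6$ and freely chosen centers, so regions obtained by $k$-means may cost less. We do not claim that the second term of Corollary 1 is optimal. Finally, as in [24], the pairs are independent, and the rate for pairs that share instances is not addressed here.
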